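# The Exact Threshold for Mode Connectivity in Random Nonlinear Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiently overparameterized models are expected to have no spurious local minima and a connected set of global minima. Existing theory gives sufficient conditions for these properties but rarely says where they fail. We locate that point for a standard model of overparameterized training: fitting $n$ labels with $n$ independent Gaussian forms of degree $p$ on an $N$-dimensional sphere, where $n/N\to\alpha$. For every $p\ge3$ and $\alpha\in(0,1)$ we give an explicit critical label norm $E_c$. Below $E_c$, every local minimum interpolates and the interpolating set is connected. On an explicit interval starting at $E_c$, there are exponentially many spurious minima and exponentially many components. We determine the exact growth rate of the number of components. All statements hold with high probability.

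## 1. Introduction

Training a large model amounts to solving many nonlinear equations, one per sample, by minimizing a quadratic penalty. Two observations have shaped the theory of this problem. Local methods reach zero training error, and solutions from different runs can be joined by paths of low loss [6, 9]. The second phenomenon is known as *mode connectivity*.

Both are hard to analyze when the number of parameters is proportional to the number of samples. The *Gaussian equations model* [7, 19, 24] isolates this regime by taking each residual to be an independent Gaussian polynomial. Its algorithmic threshold among Lipschitz methods is now known [19, 20].

Its connectivity has remained undecided. Kent-Dobias [11] computed the average Euler characteristic of the solution set by physics methods and divided the parameters into five regimes. He notes that this invariant does not decide connectivity in the regimes where holes outnumber components. To our knowledge, neither connectivity nor the absence of spurious minima had a proved threshold for any $p\ge3$ and $\alpha\in(0,1)$.

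We find both thresholds and show that they coincide. Our contributions are the following.

- Below an explicit $E_c(p,\alpha)$, the loss has no spurious local minimum, all its sublevel sets are connected, and gradient flow interpolates from almost every starting point.
- These conclusions fail immediately above $E_c$, for every $p\ge3$. The transition occurs strictly before the shattering point detected by the Euler characteristic.
- We compute the typical number of components to leading exponential order. This holds on an explicit interval above $E_c$ for all $p\ge3$, and at every label norm for $p\ge405$.

Formally, let $G_1,\dots,G_n\in(\mathbb R^{N+1})^{\otimes p}$ have independent standard Gaussian entries, and let $y\in\mathbb R^n$ be a label vector. For $x$ in the unit sphere $\mathbb S^N$, set
$$F_i(x)=N^{-1/2}\langle G_i,x^{\otimes p}\rangle,\qquad L(x)=\tfrac12\|F(x)-y\|^2,\qquad Z=\{x:F(x)=y\}.$$
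We study the local minima of $L$ and the number $b_0(Z)$ of connected components of $Z$.

**Remark 1.1.** The law of the landscape depends on $y$ only through $\|y\|$, whose limit we call $E$. The model of [19] with covariance $\xi_0+t^p$ has $E^2=\alpha\xi_0$. The homogeneous model of [11] has $E^2=\alpha V_0^2/f(1)$.

## 2. Related Work

**Mode connectivity.** Connectivity of low-loss sets has been proved for very wide networks [8, 21] and between dropout-stable solutions [14]. These are sufficient conditions and do not identify a transition at proportional sample size.

**Gaussian equations.** Fyodorov [7] and Urbani [24] studied the model by the replica method. Montanari and Subag [19, 20] bounded its satisfiability threshold and identified the best Lipschitz algorithm. The closest work to ours is [11], together with a nonrigorous count of marginal minima of the loss in [12].

**Counting critical points.** Auffinger, Ben Arous and Černý [2] computed expected numbers of critical points for a single Gaussian form. Subag [23] proved concentration by a second moment argument, and Kivimae [13] extended it to bipartite models of large degree. We follow this strategy, and we use concentration of determinants in the spirit of [4]. Kac–Rice formulas for empirical risks appear in [1, 16, 17]. The new difficulty here is a Lagrange multiplier of dimension proportional to $N$. It adds a second overlap to the two-point function, and we need an inequality in both overlaps that holds all the way to the threshold.

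## 3. Preliminaries

### 3.1. The Kac–Rice Formula

We use the following consequence of Sard's theorem and the coarea formula; see [3, Ch. 6] and [5, Ch. 13]. Let $G$ be a finite-dimensional standard Gaussian vector. Let $\Phi(\mathsf z)=\Phi(\mathsf z,G)$ be a smooth section of a Euclidean vector bundle over a Riemannian manifold, with rank equal to the dimension. Suppose that each $\Phi(\mathsf z)$ is affine in $G$ and has a nondegenerate density $\varphi_{\mathsf z}$. Then almost surely all zeros are nondegenerate, and for every Borel weight $W\ge0$,
$$\mathbb E\sum_{\Phi(\mathsf z)=0}W(\mathsf z,G)=\int\varphi_{\mathsf z}(0)\,\mathbb E\big[W\,|\det\Phi'(\mathsf z)|\ \big|\ \Phi(\mathsf z)=0\big]\,d\mathsf z.\tag{1}$$

### 3.2. Random Matrix Facts

A GOE matrix has variance $1$ off the diagonal and $2$ on it. We use two classical facts [10, 25].

- If $\mathsf M$ is a $k\times k$ GOE matrix, the spectral law of $\mathsf M/\sqrt k$ tends to the semicircle law on $[-2,2]$.
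- If $\mathsf G$ is an $(n-1)\times N$ standard Gaussian matrix, the spectral law of $\mathsf G\mathsf G^\top/N$ tends to the Marchenko–Pastur law. For $\alpha<1$ this law is supported away from zero. It gives $1/x$ mean $1/(1-\alpha)$, and $\log x$ mean $-1-\frac{1-\alpha}{\alpha}\log(1-\alpha)$.

In both cases the extreme eigenvalues converge to the edges of the support. The average of a Lipschitz function of the eigenvalues of $\mathsf M/\sqrt k$, with $k$ proportional to $N$, deviates from its limit by a fixed amount with probability at most $e^{-cN^2}$. The same holds for the singular values of $\mathsf G/\sqrt N$.

### 3.3. Notations and Definitions

Throughout, "w.h.p." means with probability tending to one, and
$$q=p-1,\qquad\beta=1-\alpha,\qquad h=-\alpha\log\alpha-\beta\log\beta,\qquad a_0=2\sqrt{q\beta/p}.$$
We write $\hat y=y/\|y\|$, taking any unit vector if $y=0$.

For $s\ge2$, let $\Omega(s)$ be the semicircle average of $\log(s-x)$. If $s^2=(1+z)^2/z$ with $z\in(0,1]$, then
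$$\Omega(s)=\tfrac12(z-\log z),\qquad s\,\Omega'(s)=1+z.\tag{2}$$

**Definition 3.1 (Complexity).** For $a_0/E\le t<1$, let
$$\Sigma(t,E)=\tfrac12\big[h+\alpha\log\big(p(1-t^2)\big)+\beta(1+\log q)-E^2\big]+\beta\,\Omega(2tE/a_0).$$
Set $\Sigma(E)=\max_t\Sigma(t,E)$ for $E>a_0$, and $\Sigma(E)=-\infty$ otherwise.

**Definition 3.2 (Threshold).** Let $w_c$ be the unique root in $(0,\alpha/p)$ of
$$g(w)=h+\alpha\log(pw)+\beta(2+\log q)-\frac{a_0^2}{1-w};$$
see Lemma A.5. Define
$$E_c=\frac{a_0}{\sqrt{1-w_c}},\qquad E_1=\frac{a_0}{\sqrt{1-\alpha/3}}>E_c.$$

## 4. Proposed Approach

Critical points of the loss and changes in the topology of $Z$ both occur where the constraint gradients are linearly dependent. We call $(x,\lambda)\in\mathbb S^N\times\mathbb S^{n-1}$ a *fold* if $F'(x)^\top\lambda=0$, with derivatives taken on the sphere. At a fold, put
$$t=\langle\lambda,\hat y\rangle,\quad a=\langle\lambda,F(x)\rangle,\quad J=F'(x):T_x\to\lambda^\perp,\quad A=-\nabla^2\langle\lambda,F\rangle(x).$$
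Block index $1$ refers to $K=\ker J$ and index $2$ to $K^\perp$. Let $B=(J^\top J)_{22}$. We count two kinds of folds.

A **loss fold** is a zero, with $\tau>0$, of
$$\Phi(x,\lambda,\tau)=\big(F(x)-y+\tau\lambda,\ F'(x)^\top\lambda\big).$$
Loss folds correspond exactly to the critical points of $L$ outside $Z$. The Hessian of $L$ there is $\tau\mathcal H_\tau$, where $\mathcal H_\tau=A+J^\top J/\tau$.

A **level fold** is a zero of
$$\Phi(x,\lambda,\eta)=\big(F(x)-\eta\hat y,\ F'(x)^\top\lambda\big).$$
Level folds give the KKT points of $\langle\hat y,F\rangle$ subject to $F\in\mathbb R\hat y$. For them we set $\tau=0$ and $\mathcal H_0=A_{11}$.

A fold of either kind has *low index* if $\mathcal H_\tau$ has at most one negative eigenvalue. Expanding $\det\Phi'$ along the $\lambda$-component of the first block gives $|\det\Phi'|=D_\tau$ for loss folds and $|t|D_0$ for level folds, where
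$$D_\tau=\left|\det\begin{pmatrix}-A&J^\top\\J&\tau I\end{pmatrix}\right|=\begin{cases}\tau^{n-1}|\det\mathcal H_\tau|,&\tau>0,\\ \det(JJ^\top)\,|\det A_{11}|,&\tau=0.\end{cases}$$

Below $E_c$, a first moment bound excludes low-index loss folds, and Morse theory gives connectivity. Above $E_c$, a second moment bound produces many stable level folds. A quadratic penalty inequality shows that each of these creates a spurious minimum for slightly larger labels and an isolated component for slightly smaller ones.

In the second moment we weight each zero by $1/|\det\Phi'|$, as in the Leray measure [22]. This removes the determinants from the two-point formula.

## 5. Theoretical Analysis

### 5.1. Assumptions

**Assumption 5.1.** The integer $p\ge3$ is fixed. As $N\to\infty$, we have $n/N\to\alpha\in(0,1)$ and $\|y\|\to E\in[0,\infty)$.

We take $y$ deterministic. Random labels independent of $G$ are covered by conditioning.

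### 5.2. Main Results

Proofs are in Appendix A.

**Theorem 5.2.** *Suppose Assumption 5.1 holds.*

*(i) Let $E<E_c$. W.h.p., the Hessian of $L$ has at least two negative eigenvalues at every critical point outside $Z$. Moreover, $Z$ is nonempty, and $\{L\le c\}$ is connected for every $c\ge0$.*

*(ii) Let $E_c<E\le E_1$. Then $\Sigma(E)=\frac12g(1-a_0^2/E^2)>0$, and*
$$\frac1N\log b_0(Z)\to\Sigma(E)\quad\text{in probability.}$$
*For every $\varepsilon>0$ there is $c>0$ such that, w.h.p., $L$ has at least $e^{N(\Sigma(E)-\varepsilon)}$ strict local minima with loss at least $c$.*

*(iii) If $p\ge405$, both counts in (ii) hold whenever $\Sigma(E)>0$. Furthermore, for every $E\ge0$,*
$$\frac1N\log\big(1+b_0(Z)\big)\to\max\{\Sigma(E),0\}\quad\text{in probability.}$$

The theorem has the following consequence for training.

**Corollary 5.3.** *If $E<E_c$, then w.h.p. gradient flow on $L$ converges to an exact solution from almost every initial point. If $E_c<E\le E_1$, then w.h.p. it fails on a nonempty open set of initial points. For every $p\ge3$,*
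$$\frac{4q\beta}{p}<E_c^2<\frac{4q\beta}{q+\beta},\qquad\lim_{\alpha\to1}\frac{E_c^2}{4(1-\alpha)}=1.$$

Thus for small labels, the critical fraction of spare parameters is $E^2/4$ to leading order, whatever the degree.

**Remark 5.4.** In our units, the shattering point of [11, Eq. (17)] is $E_{\rm sh}^2=\frac qp(1+\sqrt\beta)^2$. Since $\frac{12\beta}{2+\beta}\le4\sqrt\beta<(1+\sqrt\beta)^2$, we always have $E_c<E_1<E_{\rm sh}$. For $p=3$ and $\alpha=\frac12$, we get $E_c\approx1.227$ and $E_1\approx1.265$. The transition then lies inside Regime III of [11], which runs from $1.099$ to $1.394$.

## 6. Conclusion

In the homogeneous Gaussian equations model, mode connectivity and the absence of spurious minima first fail at the same explicit label norm, for all degrees $p\ge3$ and all $\alpha\in(0,1)$.

Some questions remain. For $p<405$, Theorem 5.2 says nothing about $E>E_1$. We do not treat $p=2$ or mixtures of degrees, and Corollary 5.3 gives no convergence rate.

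## References

[1] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

[2] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.

[3] J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* 2009.

[4] G. Ben Arous, P. Bourgade, B. McKenna. Exponential growth of random determinants beyond invariance. *Probab. Math. Phys.*, 2022.

[5] L. Blum, F. Cucker, M. Shub, S. Smale. *Complexity and Real Computation.* 1998.

[6] F. Draxler et al. Essentially no barriers in neural network energy landscape. *ICML*, 2018.

[7] Y. Fyodorov. A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise. *J. Stat. Phys.*, 2019.

[8] C. D. Freeman, J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

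[9] T. Garipov et al. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.

[10] A. Guionnet, O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 2000.

[11] J. Kent-Dobias. On the topology of solutions to random continuous constraint satisfaction problems. arXiv:2409.12781.

[12] J. Kent-Dobias. Conditioning the complexity of random landscapes on marginal optima. *Phys. Rev. E*, 2024.

[13] P. Kivimae. The ground state energy and concentration of complexity in spherical bipartite models. *Comm. Math. Phys.*, 2023.

[14] R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

[15] J. Nocedal, S. Wright. *Numerical Optimization*, 2nd ed. 2006.

[16] A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *MSML*, 2020.

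[17] A. Maillard, T. Bonnaire, G. Biroli. Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779.

[18] J. Milnor. *Morse Theory*, 1963; *Lectures on the h-Cobordism Theorem*, 1965.

[19] A. Montanari, E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326.

[20] A. Montanari, E. Subag. Tight Lipschitz hardness for solving random polynomial equations. arXiv:2611.28390.

[21] Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

[22] F. Oravecz, Z. Rudnick, I. Wigman. The Leray measure of nodal sets for random eigenfunctions on the torus. *Ann. Inst. Fourier*, 2008.

[23] E. Subag. The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.*, 2017.

[24] P. Urbani. A continuous constraint satisfaction problem for the rigidity transition in confluent tissues. *J. Phys. A*, 2023.

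[25] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. 2010.

## A. Proof of Main Theorem and Corollary

### A.1. Properties of the Gaussian Field and its Derivatives

Rotate $x$ to a coordinate vector. The value, the tangential gradient and the tangential Euclidean Hessian of each $F_i$ then involve disjoint sets of coefficients. Euler's identity supplies the curvature term of the spherical Hessian. Hence, conditionally on $F(x)$ and on $F'(x)^\top\lambda=0$,
$$J=\sqrt{p/N}\,\mathsf G,\qquad A=pa\,I-\sqrt{pq/N}\,\mathsf M,\tag{3}$$
where $\mathsf G$ is standard Gaussian and $\mathsf M$ is an independent GOE matrix. For either kind of fold,
$$\varphi_{\mathsf z}(0)=\Big(\frac N{2\pi}\Big)^{n/2}\Big(\frac N{2\pi p}\Big)^{N/2}e^{-N\|F_0\|^2/2},\tag{4}$$
where $F_0$ is the prescribed value of $F(x)$.

**Lemma A.1.** *Let $\mathcal B$ be the event that*
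$$\Big|\sum_i\lambda_i\langle G_i,x_1\otimes\dots\otimes x_p\rangle\Big|\le C_0\sqrt N$$
*for all unit vectors $\lambda,x_1,\dots,x_p$. For some $C_0=C_0(p,E)$, this event holds w.h.p. It also holds w.h.p. conditionally on any given level fold with $|\eta|\le E+1$, uniformly in the fold.*

*Proof.* The first claim is a union bound over a product of $\frac1{2(p+1)}$-nets, which has $e^{O(N)}$ points. Under the conditioning, $G$ is $\sqrt N\eta\,\hat y\otimes x^{\otimes p}$ plus an orthogonal projection of a standard Gaussian tensor. Anderson's inequality gives the second claim. ∎

On $\mathcal B$, we have $\|F\|\le C_0$, and the first three derivatives of $F$ have operator norm $O(1)$.

Call $(a,\tau)$, with $\tau\ge0$, *admissible* if $a\ge a_0$ and
$$a-a_0\ge\frac{\alpha q\tau}{p(1+a\tau)}.\tag{5}$$
For $a\ge a_0$, let
$$\mathcal D(a)=\alpha\log p-\alpha-\beta\log\beta+\tfrac\beta2\log(pq\beta)+\beta\,\Omega(2a/a_0).$$

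**Lemma A.2.** *Consider the law (3) along any sequence $(a_N,\tau_N)\to(a,\tau)$ with $\tau_N\ge0$. If $(a,\tau)$ is admissible, then*
$$\limsup\frac1N\log\mathbb E\big[D_{\tau_N}\mathbf 1\{\text{low index}\}\big]\le\mathcal D(a)+\frac\alpha\beta a\tau.$$
*Otherwise the left side is $-\infty$.*

*Proof.* We drop the subscript $N$. Gaussian tail bounds for operator norms give $\mathbb ED_\tau^2\le e^{CN}$. By Cauchy–Schwarz, we may discard any event of superexponentially small probability. We thus assume that $\|A\|,\|B\|\le N^{1/4}$, and that the spectral averages below are close to their limits.

Given $J$, the blocks $A_{11},A_{21},A_{22}$ are independent. The limiting spectrum of $A_{11}$ is a semicircle with center $pa$ and radius $pa_0$.

*Admissibility.* Fix a small $\epsilon>0$. Let $P$ contain the bottom $j=\lfloor\epsilon N\rfloor$ orthonormal eigenvectors of $A_{11}$, and let $W=A_{21}P$. The entries of $W$ are independent $\mathcal N(0,pq/N)$ variables, independent of $B$ and $A_{22}$. By the Hanson–Wright inequality, outside a discarded event,
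$$\tfrac1j\operatorname{tr}W^\top W\to\alpha pq,\qquad\tfrac1j\operatorname{tr}W^\top BW\to\alpha p^2q,\qquad\tfrac1j\operatorname{tr}W^\top A_{22}W\to\alpha p^2qa.$$
Take $\kappa=0$ if the limiting $a$ is less than $a_0$, and $\kappa=\tau/(p(1+a\tau))$ otherwise. Let $X$ have blocks $P$ and $-\kappa W$; for $\tau=0$, read $X=P$. Since $\kappa^2/\tau$ is bounded,
$$\tfrac1j\operatorname{tr}X^\top\mathcal H_\tau X\le p(a-a_0)-\alpha pq\kappa+o_\epsilon(1)+o(1).$$
If the index is low, the only possible negative eigenvalue of $\mathcal H_\tau$ is at least $-\|A\|$. The trace is then at least $-\|A\|\|X\|^2=-O(N^{3/4})$. For inadmissible $(a,\tau)$ and small $\epsilon$, these two bounds contradict each other.

*The determinant.* For $\tau>0$ and low index, $|\mathcal H_\tau|=\mathcal H_\tau+\Gamma$, where $\Gamma\succeq0$ has rank at most one and norm at most $2\|A\|$. Fischer's inequality gives
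$$D_\tau\le|\det(A_{11}+\Gamma_{11})|\,\det(B+\tau A_{22}+\tau\Gamma_{22}).$$
This also holds for $\tau=0$, with $\Gamma=0$.

By interlacing, the logarithm of the first factor is at most $\operatorname{tr}\log(|A_{11}|+\epsilon I)+O(\log N)$. Put $B_\epsilon=B+\epsilon I$. By concavity of $\log\det$, the logarithm of the second factor is at most
$$\log\det B_\epsilon+\tau\operatorname{tr}(B_\epsilon^{-1}A_{22})+O(N^{1/4}/\epsilon).$$
Given $J$, this trace equals $pa\operatorname{tr}B_\epsilon^{-1}$ plus a centered Gaussian of variance $O(\epsilon^{-2})$. The Gaussian term is $o(N)$ outside a discarded event. Apply Section 3.2 and let $\epsilon\to0$. ∎

For $b=tE$ and $a=b-\tau$, define
$$\Xi(t,\tau)=\tfrac12\big[h+\alpha\log\big(p(1-t^2)\big)+\beta(1+\log q)-E^2+b^2-a^2\big]+\beta\,\Omega(2a/a_0)+\tfrac\alpha\beta a\tau$$
when $(a,\tau)$ is admissible, and $\Xi=-\infty$ otherwise. Note that $\Xi(t,0)=\Sigma(t,E)$.

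**Corollary A.3.** *For fixed $C$, the expected number of low-index loss folds with $\tau\le C$ has exponential rate at most $\sup\Xi$. For a compact interval $I\subset[0,\infty)$, the expected number of low-index level folds with $\eta\in I$ has exponential rate at most $\sup_I\Sigma$.*

*Proof.* In (1), integrate over $x$ and over $\lambda$ at fixed $t$. This gives the factor $|\mathbb S^N||\mathbb S^{n-2}|(1-t^2)^{(n-3)/2}$. By Stirling's formula, its product with (4) has rate
$$\tfrac12\big[1-\log p+\alpha-\alpha\log\alpha+\alpha\log(1-t^2)-\|F_0\|^2\big].\tag{6}$$
For loss folds, $\|F_0\|^2=E^2-b^2+a^2+o(1)$. For level folds, $\|F_0\|=\eta$ and $a=t\eta$. Adding the rate from Lemma A.2 gives $\Xi(t,\tau)$ and $\Sigma(t,\eta)$, respectively. The two remaining variables range over a compact set, and Lemma A.2 holds along every convergent sequence. The supremum therefore bounds the rate of the integral. ∎

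We turn to pairs of level folds. Fix $t\in(0,1)$ and $E>0$, and write $w=1-t^2$ and $s=2tE/a_0$. Define the window
$$\mathcal Z=\{(x,\lambda,\eta):\ t<\langle\lambda,\hat y\rangle<t+1/N,\ \ E<\eta<E+1/N\}.$$
For $\mathsf z,\mathsf z'\in\mathcal Z$, let $r=\langle x,x'\rangle$. Let $v$ be the cosine of the angle between the components of $\lambda$ and $\lambda'$ orthogonal to $\hat y$. Then $\langle\lambda,\lambda'\rangle=u+O(1/N)$, where $u=t^2+wv$. Set
$$\rho=r^p,\quad\zeta=r^{2q},\quad\theta=\frac{2\rho}{1+\rho},\quad S=\sum_{i=0}^{q-1}r^{2i},\quad\gamma=\frac{qr^{q-1}}S,$$
$$H=\frac{1-v^2}{1-\rho^2},\qquad Q=\frac{1-u^2\zeta}{1-r^2},\qquad V=1-(1-u)\frac{\gamma-\rho}{1-\rho}.$$
For $|r|<1$, AM–GM gives $|\gamma|<1$. For $0<r<1$, we also have $\gamma\ge\rho$. Define $\Delta$ by
$$2\Delta(r,v)=\alpha\log H-\log Q+\theta\Big[E^2-\beta s^2\frac\gamma{\gamma+V}\Big].\tag{7}$$

**Lemma A.4.** *For $|r|<1$, the pair $(\Phi(\mathsf z),\Phi(\mathsf z'))$ has a nondegenerate density. Let $\mathcal R$ be its value at zero divided by $\varphi_{\mathsf z}(0)\varphi_{\mathsf z'}(0)$. Uniformly for $|r|$ bounded away from $1$,*
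$$\tfrac1N\log\mathcal R+\tfrac12\log(1-r^2)+\tfrac\alpha2\log(1-v^2)=\Delta(r,v)+o(1),$$
*and $\log\mathcal R\le C(N|r|^3+|r|)$.*

*Proof.* Differentiate the covariance $\langle x,x'\rangle^p/N$ and scale all coordinates to unit variance. We compute at the lower endpoints of the window, since moving within it changes $\log\mathcal R$ by $O(1)$. The ratio has three factors.

First, consider the derivatives along $\{x,x'\}^\perp$. They form $N-1$ independent pairs of correlation $ur^q$, independent of all other coordinates. They contribute $(1-u^2\zeta)^{-(N-1)/2}$.

Second, the values form $n$ pairs of correlation $\rho$. They contribute $(1-\rho^2)^{-n/2}e^{N\theta E^2/2}$.

Third, consider the derivative at each point in the direction of the other. For a single $F_i$, this is uncorrelated with the value at the same point. Its covariance with the value at the other point is $\sqrt p\,r^q\sqrt{1-r^2}$. The two derivatives have covariance $qr^{p-2}(1-r^2)-\rho$. Conditioning on the values and contracting with $\lambda,\lambda'$ gives the covariance matrix
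$$\frac{1-\zeta}{1-\rho^2}\begin{pmatrix}1-\gamma\rho&u(\gamma-\rho)\\u(\gamma-\rho)&1-\gamma\rho\end{pmatrix}$$
and two equal means, each with square
$$\frac{Np\zeta(1-r^2)t^2E^2}{(1+\rho)^2}=N\beta s^2\frac{\gamma\rho(1-\zeta)}{(1+\rho)^2}.$$
The matrix is positive definite, because $1-\gamma\rho\pm(\gamma-\rho)=(1\mp\rho)(1\pm\gamma)>0$. Its eigenvalue on $(1,1)$ is $(1-\zeta)(\gamma+V)/(1+\rho)$; in particular, $\gamma+V>0$. The third factor is therefore $\exp\big(-\frac N2\theta\beta s^2\frac\gamma{\gamma+V}\big)$ times the inverse square root of the determinant.

This proves the first estimate. Throughout the window, the logarithms of the three factors are at most $O(Nr^{2q})$, $O(N|r|^p)$ and $O(|r|)$. This proves the second. ∎

### A.2. Technical Lemmas

**Lemma A.5.** *The function $g$ has exactly one root $w_c$ in $(0,\alpha/3]$, and $w_c<\alpha/p$. It is negative before $w_c$ and positive after it on this interval. For $a_0<E\le E_1$,*
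$$\Sigma(E)=\Sigma(a_0/E,E)=\tfrac12g(1-a_0^2/E^2).$$
*On $(a_0,\infty)$, $\Sigma$ is a concave function of $\log E$.*

*Proof.* The function $g$ is strictly concave, and $g(0+)=-\infty$. With $z=q/\beta>1$,
$$g(\alpha/p)=\beta\Big[\log z-2\,\frac{z-1}{z+1}\Big]>0.$$
In particular, $g(\alpha/3)>0$ when $p=3$. Treating $p\ge3$ as a real variable,
$$p^2\,\partial_p\,g(\alpha/3)=\alpha p+\frac{\beta p^2}q-\frac{12\beta}{2+\beta}\ge3+\beta-\frac{12\beta}{2+\beta}=\frac{(1-\beta)(6-\beta)}{2+\beta}>0.$$
So $g(\alpha/3)>0$ for all $p\ge3$, and the claims about $g$ follow.

If $E\le E_1$, every allowed $t$ has $1-t^2\le\alpha/3$. By (2),
$$t\,\partial_t\Sigma(t,E)\le-\frac{\alpha t^2}{1-t^2}+2\beta\le-(3-\alpha)+2\beta<0,$$
so the maximum is at $t=a_0/E$.

Finally, (2) shows that $\Omega$ is concave in $\log s$. Hence $\Sigma(t,E)$ is jointly concave in $(\log t,\log E)$ on a convex domain. Maximizing over $t$ preserves concavity. ∎

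**Lemma A.6.** *If $E<E_c$, then $\sup\Xi\le\Sigma(E)<0$.*

*Proof.* Admissibility forces $a_0\le a\le b\le E$. Thus $\Xi\equiv-\infty$ if $E\le a_0$. Otherwise let $Y=E^2-a_0^2$. Since $w_c<\alpha/p$,
$$\frac\alpha Y\ge\frac p{4\beta}+\frac p{4q}.\tag{8}$$
For admissible $(a,\tau)$, Lemma A.5 gives
$$\begin{aligned}2\big(\Xi-\Sigma(E)\big)&=\alpha\log\Big(1-\frac{b^2-a_0^2}Y\Big)+b^2-a^2+\frac{2\alpha}\beta a\tau+2\beta\big[\Omega(2a/a_0)-\Omega(2)\big]\\&\le c_1(b^2-a^2)-c_2(a^2-a_0^2),\end{aligned}$$
where $c_1=\frac1\beta-\frac\alpha Y$ and $c_2=\frac\alpha Y-\frac p{2q}$. The inequality uses $\log(1-z)\le-z$, $2a\tau\le b^2-a^2$ and $\Omega'(s)\le s/2$.

By (8), $c_2>0$. If $p\ge4$, then also $c_1\le0$, and we are done.

For $p=3$, (8) gives $c_1\le\frac{3\alpha-1}{8\beta}$ and $c_2\ge\frac{3(1+\alpha)}{8\beta}$. Hence $c_1\le\alpha c_2/3$. It also gives $a\tau\le Y/2\le\frac23\alpha\beta\le\frac16$, so (5) implies $\tau\le\frac7{4\alpha}(a-a_0)$. As $b\le E\le\frac32a_0$,
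$$b^2-a^2=\tau(a+b)\le\frac{21}{8\alpha}(a^2-a_0^2)\le\frac3\alpha(a^2-a_0^2).$$
Again $\Xi\le\Sigma(E)$. ∎

The next inequality is what makes the threshold sharp.

**Lemma A.7.** *Let $tE\ge a_0$. Suppose that $w\le\alpha/3$ or $p\ge405$. Then for $0<|r|<1$ and $|v|<1$,*
$$\Delta(r,v)\le-\frac{2|r|^p}{1+|r|^p}\,\Sigma(t,E).$$

*Proof.* **Step 1: signs.** For $r>0$, replacing $v$ by $|v|$ does not increase $Q$ and does not decrease $V$. So it does not decrease $\Delta$.

For $r>0$ and $v\ge0$, we have $t^2\le u\le V\le1$. Since $\beta s^2=\frac pqt^2E^2$ and $\frac{t^2\gamma}{\gamma+V}\le\frac12$, the last term of (7) is nonnegative. For $r<0$ and odd $p$, that term is nonpositive. For even $p$, $\Delta$ is even in $r$. In all cases $\Delta(r,v)\le\Delta(|r|,|v|)$.

We therefore assume $r=e^{-\ell}$ with $\ell>0$, and $v\ge0$. Put $\nu=1/\theta$, so that $\nu-1=\frac{1-\rho}{2\rho}=\frac12(e^{p\ell}-1)$. We must show that
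$$\Lambda:=2\nu\Delta+2\Sigma(t,E)=h+\alpha\log(pwH^\nu)+\beta(\log q+\psi)-\nu\log Q\le0,\tag{9}$$
where $\psi=1+2\Omega(s)-s^2\gamma/(\gamma+V)$.

**Step 2: three scalar bounds.** Write $\tilde\gamma=\gamma/V$ and parameterize $s$ as in (2). Then
$$\partial_z\psi=\frac{(1-z)(\tilde\gamma-z)}{z^2(1+\tilde\gamma)}.$$
The maximum over $z\in(0,1]$ is at $\min\{\tilde\gamma,1\}$, which gives
$$\psi\le-\log\tilde\gamma\quad(\tilde\gamma\le1),\qquad\qquad\psi\le-2\,\frac{\tilde\gamma-1}{\tilde\gamma+1}\quad(\tilde\gamma>1).\tag{10}$$

Next we claim that
$$q/\gamma\le S^\nu,\tag{11}$$
or equivalently $(\nu-1)\log S\ge(q-1)\ell$. By AM–GM, $S-1\ge(q-1)r^q$, so
$$\log S\ge2\,\frac{S-1}{S+1}\ge\frac{2(q-1)}{2e^{q\ell}+q-1}.$$
It suffices to show $e^{p\ell}-1\ge\ell(2e^{q\ell}+q-1)$. The coefficients of $\ell$ agree. The coefficients of $\ell^i$ for $i\ge2$ are ordered correctly, because $(q+1)^i\ge(q+1)^i-(q-1)^i\ge2iq^{i-1}$.

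Finally, let $\phi(z)=z-1-\log z\ge0$, $j_0=\frac{1-v}{1-\rho}$ and $\chi=H^\nu/j_0$. Since $\frac{1+v}{1+\rho}=1-\frac{\nu-1}\nu(j_0-1)$,
$$\log\chi=(\nu-1)\log j_0+\nu\log\frac{1+v}{1+\rho}\le-(\nu-1)\phi(j_0)\le0.\tag{12}$$

**Step 3: the case $w\le\alpha/3$.** Let $d=1-u=w(1-v)$, so that $0<d\le\alpha/3$. We have $\tilde\gamma\le1/(1-d)$. By (10), $\psi$ exceeds $\log(V/\gamma)$ by at most $-\log(1-d)-\frac{2d}{2-d}$. This power series has nonnegative coefficients, and evaluating it at $d=\frac13$ shows that it is at most $d/20$.

Define
$$R=\frac\zeta{1-\zeta},\qquad U=\frac{p\gamma d}{q(1-\rho)},\qquad M=U+V.$$
The definitions give $\gamma/q+\rho=(1-\rho^2)R/\rho$. This yields the identity
$$M=1+d\,\frac{\gamma/q+\rho}{1-\rho}=1+2\nu Rd.$$
Also $Q/S=1+Rd(2-d)$. Bernoulli's inequality then gives
$$(Q/S)^\nu\ge M-(M-1)d/2.\tag{13}$$

Set $m=\frac U{\alpha M}$, $j=\frac{3d}{\alpha(1-\rho)}\le j_0$ and $j_+=\max\{j,1\}$. Then
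$$\begin{aligned}\Lambda&\overset{①}{\le}\frac d{20}+\alpha\log\chi+\alpha\log\frac U\alpha+\beta\log\frac V\beta-\nu\log\frac QS\\&\overset{②}{\le}\frac d{20}-\alpha(\nu-1)\phi(j_+)-\alpha\phi(m)+\frac{3d}5\Big(1-\frac1M\Big)\\&\overset{③}{\le}d\Big[\frac{13}{20}-\frac{3\phi(j_+)}{2j}-3\phi(m)-\frac{6m}{5j}\Big]\\&\overset{④}{\le}d\Big[\frac{13}{20}-\frac{3\phi(j_+)}{2j_+}-\frac1{j_+}\Big].\end{aligned}$$
The steps are justified as follows.

- ① substitutes the bound on $\psi$ and (11) into (9), using $pwH^\nu=\chi Uq/\gamma$.
- ② uses (12), and $\beta\log\frac V{\beta M}\le\frac VM-\beta=\alpha(1-m)$. It also uses (13) with $-\log(1-z)\le\frac65z$ for $0\le z\le\frac16$.
- ③ uses $\alpha\ge3d$ and $\alpha(\nu-1)\ge\frac{3d}{2j}$. It also uses $U=\alpha j\frac{p\gamma}{3q}\le\frac{\alpha j}2$, which gives $\frac1M\ge\frac{2m}j$.
- ④ uses $\min_m[\phi(m)+zm]=\log(1+z)$, and $3\log(1+\frac2{5j})\ge\frac{3\log1.4}{j_+}\ge\frac1{j_+}$.

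The last bracket equals
$$-\frac{17}{20}+\frac{1+3\log j_+}{2j_+}\le-\frac{17}{20}+\frac32e^{-2/3}<0.$$

**Step 4: the case $p\ge405$.** The quantity $\psi$ increases with $V\le1$. Applying (10) at $V=1$ gives $\psi\le-\log\gamma$. By (11) and concavity of the logarithm,
$$\Lambda\le\log\frac{pwH^\nu+S^\nu}{Q^\nu}.$$
We have $Q^\nu\ge S^\nu+(Q-S)Q^{\nu-1}$. By AM–GM,
$$Q-S=wH\,\frac{1+u}{1+v}\,\zeta\,\frac{1-\rho^2}{1-r^2}\ge pwH\,\frac{1+u}{1+v}\,r^{3q}.$$
So it is enough to prove
$$\frac{1+u}{1+v}\Big(\frac QH\Big)^{\nu-1}\ge S^{\nu-1}\ge r^{-3q}.$$

The left side is log-concave in $u\in[v,1]$, so the first inequality need only be checked at the endpoints. At $u=v$ it follows from $Q/H\ge\frac{1-\rho^2}{1-r^2}\ge S$. At $u=1$ the left side is $\frac{2S^{\nu-1}}{(1+\rho)\chi}$, and (12) applies.

With $z=p\ell$, the second inequality follows from $\frac{e^z-1}z\log S\ge6$. Since $q>e^6$, AM–GM gives $\log S\ge6-z$. For $z\le4$, the product is thus at least $e^{z/2}(6-z)\ge6$. For $z\ge4$, use $\log S\ge\frac12e^{-2z/p}$. The function $\frac{e^z-1}ze^{-2z/p}$ is increasing and exceeds $12$ at $z=4$. ∎

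Call a level fold *$c_0$-regular* if $\mathcal B$ holds and
$$JJ^\top\succeq c_0I,\qquad A_{11}\succeq c_0I,\qquad\langle\lambda,\hat y\rangle\ge c_0,\qquad\eta\ge c_0.$$

**Lemma A.8.** *There are $r_1,\delta_0>0$, depending only on $p,C_0,c_0$, with the following properties.*

*(a) Two $c_0$-regular folds with $|\langle x,x'\rangle|\ge1-r_1$ satisfy $(x',\lambda',\eta')=(\pm x,\lambda,\eta)$.*

*Moreover, the points $x$ of distinct $c_0$-regular folds have disjoint neighborhoods such that, for $0<\delta\le\delta_0$:*

*(b) if $y=(\eta+\delta)\hat y$, the neighborhood contains a local minimum with $L\ge c_0^2\delta^2/8$;*

*(c) if $y=(\eta-\delta)\hat y$, it contains a whole connected component of $Z$.*

*Proof.* (a) We have
$$\sqrt{c_0}\,\|\lambda'-\langle\lambda',\lambda\rangle\lambda\|\le\|F'(x)^\top\lambda'\|\le C\|x-x'\|,$$
and $|\eta-\eta'|\le C\|x-x'\|$. Both multipliers have inner product at least $c_0$ with $\hat y$. Hence $\mathsf z'$ is close to $\mathsf z$ whenever $x'$ is close to $x$.

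After reordering, $\Phi'(\mathsf z)$ is block triangular. Up to sign, its diagonal blocks are $\langle\lambda,\hat y\rangle$, $J|_{K^\perp}$, $A_{11}$ and $J^\top$. So its inverse is bounded. Taylor's formula gives $0\ge c\|\mathsf z'-\mathsf z\|-C\|\mathsf z'-\mathsf z\|^2$, which forces $\mathsf z'=\mathsf z$.

Now suppose that $x'$ is close to $-x$. For odd $p$ this is impossible, because $F(-x)=-\eta\hat y$. For even $p$, apply the preceding argument to the zero $(-x',\lambda',\eta')$.

For (b) and (c), define $\Psi(\xi)=F\big(\frac{x+\xi}{\|x+\xi\|}\big)-\eta\hat y$ for $\xi\in T_x$. Then
$$\Psi(\xi)=J\xi+O(\|\xi\|^2),\qquad\langle\lambda,\Psi(\xi)\rangle=-\tfrac12\xi^\top A\xi+O(\|\xi\|^3).$$
Also $\xi^\top A\xi\ge\frac{c_0}2\|\xi_1\|^2-C\|\xi_2\|^2$ and $\|J\xi\|^2\ge c_0\|\xi_2\|^2$. As in the classical augmented Lagrangian argument [15, Ch. 17], there are therefore constants $\varrho,c,r_2>0$ such that
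$$\langle\lambda,\Psi(\xi)\rangle-\varrho\|\Psi(\xi)\|^2\le-c\|\xi\|^2\qquad\text{for }\|\xi\|\le r_2.\tag{14}$$
By (a), these balls are disjoint once $r_2$ is small. We choose $\delta_0$ after $r_2$.

(b) Minimize the residual $\mu=\|\Psi(\xi)-\delta\hat y\|$ over the closed ball. At a minimizer $\mu\le\delta$, so $\|\Psi\|\le2\delta$ and $\langle\lambda,\Psi\rangle\ge c_0\delta-\mu$. Then (14) gives
$$c\|\xi\|^2+c_0\delta\le\mu+4\varrho\delta^2.$$
For small $\delta$, the minimizer is interior and $\mu\ge c_0\delta/2$.

(c) By (14), every solution in the ball has $c\|\xi\|^2\le\delta+\varrho\delta^2$. So $Z$ avoids the boundary, and it remains to find one solution inside.

Fix a unit vector $k\in K$. For $0\le\sigma\le r_2/2$, the contraction principle gives $\xi_2(\sigma)\in K^\perp$ such that $\Psi(\sigma k+\xi_2)+\delta\hat y$ is parallel to $\lambda$. This $\xi_2$ is continuous in $\sigma$ and has norm $O(\sigma^2+\delta)$. At $\sigma=0$, the $\lambda$-component is at least $c_0\delta-O(\delta^2)>0$. At $\sigma=r_2/2$, it is at most $-c_0r_2^2/8+O(r_2^3)<0$, provided $\delta\le r_2^3$. It therefore vanishes in between. ∎

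**Lemma A.9.** *Suppose that $tE>a_0$, that $\Sigma(t,E)>0$, and that $1-t^2\le\alpha/3$ or $p\ge405$. Then w.h.p. the window $\mathcal Z$ contains at least $e^{N\Sigma(t,E)-o(N)}$ folds that are $c_0$-regular. For fixed $t$, the constants $c_0,C_0>0$ can be chosen locally uniformly in $E$.*

*Proof.* Write $\mathcal D=\mathcal D(tE)$. Call a fold in $\mathcal Z$ *good* if it is $c_0$-regular and $\big|\frac1N\log|\det\Phi'|-\mathcal D\big|\le\epsilon_N$.

Under (3), the smallest eigenvalue of $A_{11}$ tends to $p(tE-a_0)>0$. By Section 3.2 and Lemma A.1, we can choose $c_0$ and $\epsilon_N\to0$ so that a conditioned fold is good with probability $1-o(1)$, uniformly on $\mathcal Z$. Let
$$\mathcal W=\sum_{\text{good folds}}\frac1{|\det\Phi'|},\qquad\mathcal I=\int_{\mathcal Z}\varphi_{\mathsf z}(0)\,d\mathsf z.$$
By (1) and (6),
$$\mathbb E\mathcal W=(1-o(1))\,\mathcal I,\qquad\mathcal I=e^{N(\Sigma(t,E)-\mathcal D)+o(N)}.$$

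By Lemma A.8(a), pairs with $|r|\ge1-r_1$ contribute at most $2e^{-N\mathcal D+o(N)}\mathcal I$ to $\mathbb E\mathcal W^2$. This is $o(\mathcal I^2)$ because $\Sigma(t,E)>0$.

For the other pairs, apply (1) to $(\Phi(\mathsf z),\Phi(\mathsf z'))$. The weights cancel the determinants. Dropping the indicators of goodness bounds the contribution by
$$\mathcal I^2\,\mathbb E\big[\mathcal R\,\mathbf 1\{|r|<1-r_1\}\big],$$
where $\mathsf z,\mathsf z'$ are independent with density $\varphi_{\mathsf z}(0)/\mathcal I$. Under this law, $r$ and $v$ are independent. Their densities are proportional to $(1-r^2)^{(N-2)/2}$ and $(1-v^2)^{(n-4)/2}$, with normalizing factors $O(\sqrt N)$.

Fix a small $r_0>0$. On $|r|\le r_0$, use the second estimate of Lemma A.4. Dominated convergence in the variable $\sqrt Nr$ bounds this part of the expectation by $1+o(1)$. On $r_0\le|r|<1-r_1$, Lemmas A.4 and A.7 bound it by $e^{-Nr_0^p\Sigma(t,E)+o(N)}$.

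Thus $\mathbb E\mathcal W^2\le(1+o(1))\mathcal I^2$. Chebyshev's inequality gives $\mathcal W\ge\mathcal I/2$ w.h.p. Each good fold has weight $e^{-N\mathcal D+o(N)}$, so the count follows. ∎

### A.3. Proof of Theorem 5.2

**Part (i).** On $\mathcal B$, every loss fold has $\tau\le C_0+\|y\|$. Corollary A.3, Lemma A.6 and Markov's inequality show that w.h.p. no loss fold has low index. In particular, a global minimizer of $L$ lies in $Z$.

Almost surely $y$ is a regular value of $F$, and the critical points outside $Z$ are nondegenerate. They form a discrete semialgebraic set, so there are finitely many. For small $c>0$, the set $\{L\le c\}$ deformation retracts onto $Z$. By Morse theory [18], each larger sublevel set is obtained, up to homotopy, by attaching cells of dimension at least two. Such cells do not change the number of components. The final sublevel set is the connected sphere, so all of them are connected.

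**Upper bound on $b_0$.** By part (i), we may assume $E\ge E_c$. Almost surely, $F^{-1}(\mathbb R\hat y)$ is a closed manifold of dimension $k=N-n+1$. The critical points of $f=\langle\hat y,F\rangle$ on it correspond to pairs of level folds $(x,\pm\lambda,\eta)$. On this manifold $\langle\lambda,F\rangle=tf$, so the Hessian of $f$ is $-A_{11}/t$. Hence $f$ is almost surely a Morse function. A critical point of index or coindex at most one gives a low-index fold for one sign of $\lambda$.

Passing a critical point of index $i$ replaces $\mathbb S^{i-1}\times\mathbb D^{k-i}$ by $\mathbb D^i\times\mathbb S^{k-i-1}$ in the level set [18]. This preserves $b_0$ when $2\le i\le k-2$, and changes it by at most one otherwise. So the values of $b_0$ at two regular levels differ by at most the number of low-index level folds between them.

The set $Z$ is the level $f=\|y\|$. The level $f=0$ is w.h.p. connected by part (i), and levels above $C_0$ are empty on $\mathcal B$. By Lemma A.5, $\Sigma$ is continuous and unimodal on $(a_0,\infty)$. Thus one of $\sup_{\eta\le E}\Sigma(\eta)$ and $\sup_{\eta\ge E}\Sigma(\eta)$ equals $\Sigma(E)$. Compare $Z$ with the level on that side. Corollary A.3 and Markov's inequality give, for every $\varepsilon>0$,
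$$b_0(Z)\le1+e^{N(\Sigma(E)+\varepsilon)}\quad\text{w.h.p.}\tag{15}$$

**Lower bounds.** Suppose that $\Sigma(E)>0$, and that $E\le E_1$ or $p\ge405$. By Lemma A.5, this includes the whole range in (ii). Fix $0<\varepsilon<\Sigma(E)$, and choose $t>a_0/E$ with $\Sigma(t,E)>\Sigma(E)-\varepsilon/2$. If $E\le E_1$, then $1-t^2\le\alpha/3$ automatically.

Fix $c_0,C_0$ from Lemma A.9 that work in a neighborhood of $E$, and then $\delta_0$ from Lemma A.8. Choose $\delta<\delta_0/2$ so small that $E\pm\delta$ lie in this neighborhood, $t(E-\delta)>a_0$, and $\Sigma(t,E\pm\delta)>\Sigma(E)-\varepsilon$.

Apply Lemma A.9 at $E-\delta$ and at $E+\delta$. W.h.p. each window contains at least $e^{N(\Sigma(E)-\varepsilon)}$ regular folds.

In the first window, $\|y\|-\eta=\delta+o(1)$. Lemma A.8(b) turns these folds into distinct local minima with loss at least $c_0^2\delta^2/16$. They are almost surely nondegenerate, hence strict.

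In the second window, $\eta-\|y\|=\delta+o(1)$. Lemma A.8(c) turns these folds into distinct components of $Z$. Together with (15) and Lemma A.5, this proves (ii) and (iii). ∎

### A.4. Proof of Corollary 5.3

The loss is analytic on a compact manifold, so by Łojasiewicz's theorem every gradient flow trajectory converges to a critical point. For $E<E_c$, the critical points outside $Z$ are w.h.p. finitely many, nondegenerate and of index at least two. Their stable manifolds have measure zero. For $E_c<E\le E_1$, each strict spurious minimum from Theorem 5.2(ii) attracts an open set.

The bounds on $E_c^2$ restate $0<w_c<\alpha/p$. As $\alpha\to1$, we have $g(w)\to\log(pw)<0$ for each fixed $w<1/p$. Hence $w_c\to1/p$, and
$$\frac{E_c^2}{4\beta}=\frac{q}{p(1-w_c)}\to1.\qquad∎$$
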